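\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\po}{\mathsf{p}}

\begin{document}

\title{\textbf{Matching in Finite Markets:}\\ Exact Welfare and Sorting in the Separable Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galichon and Salani\'e showed that with transferable utility, separable logit tastes and infinitely many people of each type, the optimal matching maximizes observable surplus less a multiple of mutual information. We remove the assumption of infinite populations. In every finite market, the optimal table of matches has exactly the law of the solution of a program in which entropy is replaced by sums of logarithms of Poisson arrival times, independent across cells. The representation extends to the joint law of matching and welfare. From it we derive a deterministic welfare formula and a new matching function, with error bounds that hold for all surpluses and all populations. In markets with many types and no dominant cells, the continuum formula is accurate if and only if the number of couples per cell tends to infinity. When this number tends to zero, sorting is governed by the larger of the two taste scales instead of their sum.

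\medskip
\noindent{\footnotesize \textbf{Keywords}: matching, logit, finite markets, Poisson processes, sparse tables.}

\noindent{\footnotesize \textbf{JEL codes}: C78, D61, C25.}
\end{abstract}

\section*{Introduction}

\begin{quote}
In a country neighbourhood you move in a very confined and unvarying society.

Jane Austen, \emph{Pride and Prejudice} (1813).
\end{quote}

Since Choo and Siow (2006), much empirical work on matching with transfers has assumed that each person has Gumbel tastes over the observable types of potential partners. Galichon and Salani\'e (2009) characterized the optimum of this model. If the tastes of men and women have scales $\sigma_1$ and $\sigma_2$, the matching maximizes observable surplus minus $\sigma_1+\sigma_2$ times the mutual information between the types of the spouses. Their proof requires infinitely many people of each type. Yet the model is meant for types with several dimensions, and cells multiply quickly. A local market of 5,000 couples, described by 25 ages and 4 levels of education, has twice as many cells as couples.

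Later work relaxed other assumptions and kept the continuum. Chiappori, Salani\'e and Weiss (2017) allow the scales to vary with type. Galichon and Salani\'e (2022) allow general distributions of separable tastes, and Dupuy and Galichon (2014) allow continuous types. For finite separable markets, Kanoria, Saban and Sethuraman (2018) prove that the core shrinks as the population grows with a fixed number of types. Chiappori, Nguyen and Salani\'e (2026) find in simulations with two types on each side that the continuum is a good approximation. Menzel (2015) derives a logit limit from finite markets, but without transfers. To our knowledge, the optimum of the finite separable logit market has not been characterized, and it is not known how many types the continuum formula can tolerate.

Our main result is an exact form of the theorem of Galichon and Salani\'e for every finite market. Give each cell two independent unit-rate Poisson processes, with arrival times $G_l$ and $G'_l$. Let a planner maximize observable surplus when the $l$-th couple in a cell costs $\sigma_1\log G_l+\sigma_2\log G'_l$. The planner's table has the same distribution as the optimal table of the market. The two values have the same Laplace transform up to an explicit factor, and this holds jointly with the table. No limit is taken, and the surplus is unrestricted.

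Because the planner's costs are independent across cells, they can be averaged. With $N$ couples and $T_1\times T_2$ cells, we obtain a deterministic formula for expected total welfare with an error of order at most $(T_1+T_2)\log N$. The error of the continuum formula is typically of order $T_1T_2$ when cells are well populated. In sparse markets it does not even vanish per couple, and the continuum model also mispredicts sorting: log odds ratios can be twice as large as it says.

The proof compares two random polytopes. The first is the set of prices at which a group of logit agents demands given quantities. It was studied for a different purpose by Dempster (1972), who found the probability that it covers a given point and the laws of certain vertices. Jacob, Gong, Edlefsen and Dempster (2021) relate it to Gumbel variables and shortest paths. The second is built from the Poisson intervals of Dempster (2008); Jacob et al.\ list such constructions among the tractable alternatives to the first. We show that the two polytopes have the same probability of meeting any set defined by bounds on price differences. To do so we decompose over shortest-path trees, a device that Mordant (2026) uses for random assignment with uniform costs. Poisson representations of logit choice are themselves familiar (Dagsvik, 1994; Dupuy and Galichon, 2014). Exact finite-size formulas are also known for random assignment with exponential costs (Linusson and W\"astlund, 2004), a model with no observable surplus.

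Section~1 describes the market. Section~2 gives the exact representation and its deterministic version. Section~3 measures the error of the continuum formula, and Section~4 turns to sorting. Section~5 adds singles and type-specific scales. Appendix~A recalls some facts on networks, and Appendix~B contains the proofs.

\bigskip
\textbf{Notation.} We write $\gamma$ for Euler's constant, $\Gamma$ for the gamma function, $\psi=\Gamma'/\Gamma$, and $z_+=\max(z,0)$. A hat marks an outcome of the finite market, a star the continuum model, a circle the Poisson program, and a bar its deterministic version. $E[X;B]$ stands for $E[X\one_B]$.

\section{The Finite Assignment Problem}

\subsection{Populations and tables}

There are $N$ men and $N$ women, all of whom marry. Man $i$ has an observable type $x_i\in\X$ and woman $j$ has an observable type $y_j\in\Y$, where $|\X|=T_1$ and $|\Y|=T_2$. There are $n_x\ge1$ men of type $x$ and $m_y\geq 1$ women of type $y$. A pair $(x,y)$ is a \emph{cell}, and
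\[
\lambda=\frac{N}{T_1T_2}
\]
is the mean number of couples per cell.

Let $\M$ be the set of nonnegative real matrices $\mu$ with row sums $n_x$ and column sums $m_y$. Let $\M_{\mathbb Z}$ be its integer points. The \emph{table} of a matching is the element of $\M_{\mathbb Z}$ that counts its couples in each cell.

\subsection{Surplus}

We maintain one assumption throughout.

\medskip
\textbf{Assumption (SL): Separable Logit.} The match of $i$ and $j$ yields
\[
\tilde\Phi_{ij}=\Phi_{x_iy_j}+\sigma_1\varepsilon_{iy_j}+\sigma_2\eta_{jx_i}.
\]
Here $\Phi$ is a real matrix and $\sigma_1,\sigma_2>0$. The $\varepsilon_{iy}$ and $\eta_{jx}$ are independent centered standard Gumbel variables, that is, $e^{-\varepsilon-\gamma}$ is exponential with mean one. $\blacksquare$

\medskip
Put $\sigma=\sigma_1+\sigma_2$. Realized welfare is
\[
\hat W=\max_{\tau}\sum_{i=1}^N\tilde\Phi_{i\tau(i)},
\]
where $\tau$ runs over permutations. Almost surely all maximizers have the same table, which we call $\hat\mu$.

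\subsection{The continuum benchmark}

Written in numbers of couples, Theorem~2 of Galichon and Salani\'e (2009) gives the welfare per couple $\W$ of the continuum market with the same type shares:
\begin{equation}\label{GS}
N\W=\max_{\mu\in\M}\sum_{x,y}\bigl(\mu_{xy}\Phi_{xy}-\sigma\mu_{xy}\log\mu_{xy}\bigr)+\sigma_1\sum_xn_x\log n_x+\sigma_2\sum_ym_y\log m_y .
\end{equation}
By their Theorem~4, the maximizer has the form
\begin{equation}\label{logit}
\mu^*_{xy}=\exp\bigl((\Phi_{xy}-u^*_x-v^*_y)/\sigma\bigr).
\end{equation}

\section{Solving the Finite Market}

\subsection{An exact representation}

For each cell, let $(G_{xy,l})_{l\ge1}$ and $(G'_{xy,l})_{l\ge1}$ be the arrival times of two Poisson processes of rate one. All these processes are independent. Define
\[
Z_{xy,l}=\sigma_1\log G_{xy,l}+\sigma_2\log G'_{xy,l},
\]
and consider the \emph{Poisson program}
\begin{equation}\label{PP}
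W^\circ=\max_{\mu\in\M_{\mathbb Z}}\ \sum_{x,y}\Bigl(\mu_{xy}\Phi_{xy}-\sum_{l=1}^{\mu_{xy}}Z_{xy,l}\Bigr).
\end{equation}
Its maximizer $\mu^\circ$ is almost surely unique.

The intuition for \eqref{PP} is that among $n$ men, the $l$-th strongest taste for type $y$ is roughly $\log n-\gamma-\log G_l$ in distribution. This is a poor approximation unless $l$ is small relative to $n$. It also ignores that one man may rank high for several types and can marry only once. The theorem says that these two errors leave no trace on the law of the table. Define
\[
b(n)=\sum_{l=1}^nE\log G_l=n\bigl(\psi(n+1)-1\bigr),\qquad
R_n(s)=\frac{e^{-\gamma ns}\,n!\,\Gamma(2-s)^n}{\Gamma(n+1-ns)} .
\]

\begin{theorem}[Social welfare, exact version]\label{thm:exact}
For all populations and all $\Phi$:

(i) The tables $\hat\mu$ and $\mu^\circ$ have the same distribution.

(ii) Expected welfare is
\begin{equation}\label{EW}
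E\hat W=EW^\circ+\sigma_1\sum_xb(n_x)+\sigma_2\sum_yb(m_y).
\end{equation}

(iii) For every $\mu\in\M_{\mathbb Z}$ and every real $s<1/\max(\sigma_1,\sigma_2)$,
\[
E\bigl[e^{s\hat W};\hat\mu=\mu\bigr]=E\bigl[e^{sW^\circ};\mu^\circ=\mu\bigr]\prod_xR_{n_x}(\sigma_1s)\prod_yR_{m_y}(\sigma_2s).
\]
\end{theorem}

Since $b(n)=n\log n-n+O(1)$, formula \eqref{EW} corresponds to \eqref{GS} term by term. Part (iii) determines the joint law of $(\hat\mu,\hat W)$ from that of $(\mu^\circ,W^\circ)$. Note that $\sigma_1$ and $\sigma_2$ no longer enter only through their sum.

\subsection{A deterministic formula}

Drop the cell index. A cell that offers a net surplus $t$ attracts $\nu(t)$ couples and produces a gain $J(t)$, where
\[
\nu(t)=\#\{l:Z_l\le t\},\qquad J(t)=\sum_l(t-Z_l)_+=\int_{-\infty}^t\nu(s)\,ds .
\]
We call
\[
f(t)=E\nu(t)=\sum_{l\ge1}\Pr\bigl(\sigma_1\log G_l+\sigma_2\log G'_l\le t\bigr)
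\]
the \emph{matching function}.\footnote{When $\sigma_1=\sigma_2$ it has a closed form in modified Bessel functions: $f(t)=2\rho^2(I_0K_0+I_1K_1)(2\rho)$ with $\rho=e^{t/\sigma}$. Indeed $G_lG'_l$ has density $2z^{l-1}K_0(2\sqrt z)/\Gamma(l)^2$, these densities sum to $2(I_0K_0)(2\sqrt z)$, and the derivative of $w^2(I_0K_0+I_1K_1)(w)$ is $2w(I_0K_0)(w)$.}
It is an increasing bijection from $\R$ to $(0,\infty)$, by Lemma~\ref{lem:cell} below. Let $F(t)=EJ(t)$, so that $F'=f$, and let $F^*(z)=\sup_t(zt-F(t))$. Consider
\begin{equation}\label{DP}
\bar W=\max_{\mu\in\M}\sum_{x,y}\bigl(\mu_{xy}\Phi_{xy}-F^*(\mu_{xy})\bigr).
\end{equation}
The function $F^*$ is continuous and strictly convex on $[0,\infty)$. Its derivative $f^{-1}$ tends to $-\infty$ at zero. The maximizer is therefore unique and positive, and for suitable multipliers
\begin{equation}\label{mubar}
\bar\mu_{xy}=f(\bar t_{xy}),\qquad \bar t_{xy}=\Phi_{xy}-\bar u_x-\bar v_y .
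\end{equation}
This is \eqref{logit} with $f$ in place of the exponential.

\begin{theorem}[Social welfare, deterministic version]\label{thm:det}
There is an absolute constant $C$ such that, for all populations, all $\Phi$ and all $\sigma_1,\sigma_2$:

(i) In \eqref{EW} one may replace $EW^\circ$ by $\bar W$, with error
\[
0\le\bar W-EW^\circ\le C\sigma(T_1+T_2)\log(2N).
\]

(ii) The table $\hat\mu$ can be coupled with independent variables $\nu_{xy}$, distributed as $\nu(\bar t_{xy})$, so that
\[
E\sum_{x,y}|\hat\mu_{xy}-\nu_{xy}|\le C\sqrt{N(T_1+T_2)\log(2N)} .
\]
\end{theorem}

Both errors are $o(N)$ once $(T_1+T_2)\log N=o(N)$, even if almost all cells are empty. The bound in (i) cannot be improved in general by more than the logarithm. To see this, take $T_1=1$ and $T_2=N$. There is then only one table, and $\bar W-EW^\circ=N(EZ_1-F^*(1))$. The constant is positive because $F(t)>t-EZ_1$ for every $t$.

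\section{The cost of a finite population}

We can now measure the error of \eqref{GS}. Let $\Delta=\W-E\hat W/N$ be the amount by which it overstates welfare per couple.

\begin{theorem}[Range of the continuum formula]\label{thm:loss}
(i) In every market, $0\le\Delta\le\sigma\log(1+2/\lambda)$.

(ii) Given $B\ge1$ and the ratio $\sigma_1/\sigma_2$, there are $c>0$ and $T_0$ such that
\[
\Delta\ge c\,\sigma\log(1+1/\lambda)
\]
whenever $\max_{x,y}\mu^*_{xy}\le B\lambda$ and $\min(T_1,T_2)\ge T_0$.

(iii) Fix $\sigma_1,\sigma_2$. Along any sequence of markets with $\min_{x,y}\mu^*_{xy}\to\infty$ and $\min(T_1,T_2)/\log N\to\infty$,
\[
N\Delta\sim\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}\,T_1T_2 .
\]
\end{theorem}

With a fixed set of types, part (i) recovers \eqref{GS} as a limit, at rate $1/N$ and uniformly in $\Phi$.

The condition on $\mu^*$ in part (ii) holds if $|\Phi|/\sigma$, $T_1n_x/N$ and $T_2m_y/N$ are bounded. Indeed \eqref{logit} gives $\mu^*_{xy}\mu^*_{x'y'}\le e^{4\max|\Phi|/\sigma}\mu^*_{xy'}\mu^*_{x'y}$, and it suffices to sum over $x'$ and $y'$. In the markets covered by (ii), and for fixed scales, \emph{the continuum formula is asymptotically correct if and only if $T_1T_2=o(N)$}. Having many people of each type is not enough. With $\sqrt N$ types of size $\sqrt N$ on each side, the error per couple stays away from zero.

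\section{Identification of complementarities}

Under \eqref{logit}, the cross-differences of $\log\mu^*$ equal those of $\Phi/\sigma$. An analyst who faces a sparse table may hope to rescue this identity by pooling cells. We examine the case most favorable to pooling, in which the observable surplus is constant on the pooled blocks.

\medskip
\textbf{Assumption (CL): Classes.} Along a sequence of markets, $N\to\infty$, $(T_1+T_2)\log N=o(N)$, and the scales $\sigma_1,\sigma_2$ are fixed. Types on the same side have equal sizes. The types of men fall into finitely many classes $a$ with fixed shares $p_a>0$, and those of women into finitely many classes $b$ with fixed shares $q_b>0$. For $x$ in $a$ and $y$ in $b$, $\Phi_{xy}$ is a fixed number $\Phi_{ab}$. $\blacksquare$

\begin{theorem}[Sorting in three regimes]\label{thm:sort}
Assume (CL), and let $N/(T_1T_2)\to\lambda_\infty\in[0,\infty]$. The share of couples in block $(a,b)$ converges in probability to
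\[
\pi_{ab}=p_aq_b\,g(\Phi_{ab}-u_a-v_b),\qquad
g(s)=\begin{cases}
e^{s/(\sigma_1+\sigma_2)}&\text{if }\lambda_\infty=\infty,\\
f(s)/\lambda_\infty&\text{if }0<\lambda_\infty<\infty,\\
e^{s/\max(\sigma_1,\sigma_2)}&\text{if }\lambda_\infty=0,
\end{cases}
\]
where $\pi$ is the only matrix of this form with margins $p$ and $q$.
\end{theorem}

In the middle regime, the cross-differences of $\Phi$ are those of $f^{-1}(\lambda_\infty\pi_{ab}/(p_aq_b))$. At both extremes the logit form holds, but with different scales. If $\sigma_1=\sigma_2$, as in Choo and Siow (2006), the log odds ratios of a sparse market are twice those of a thick market with the same $\Phi$ and the same taste scales. Comparisons across markets can thus mistake a difference in size for a difference in complementarity. Here $N$ is the size of the market itself; a small sample from a thick market raises no such problem.

\section{Extensions and concluding remarks}

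\textbf{Type-specific scales.} The proof of Theorem~\ref{thm:exact} treats one type at a time. It holds word for word with scales $\sigma_{1x}$ and $\sigma_{2y}$, placed inside the sums and products, and with $s$ below the reciprocal of the largest scale.

\bigskip
\textbf{Singles.} Let the two sides have any sizes. Let a single man get $\sigma_1\varepsilon_{i0}$ and a single woman $\sigma_2\eta_{j0}$, with further independent Gumbel draws. Theorem~\ref{thm:exact} remains true if \eqref{PP} allows singles and charges $\sigma_1\log G_{x0,l}$ for the $l$-th single man of type $x$ and $\sigma_2\log G'_{0y,l}$ for the $l$-th single woman of type $y$. In Lemma~\ref{lem:opt} each type then has one more option, whose mean utility is zero. Replace these zeros by $U_0$ for all men and $-U_0$ for all women, where $U_0$ is a new unknown. Solvability is unaffected, since $U_0$ can be subtracted from every $U_{xy}$. The system again consists of bounds on differences, and the rest of the proof is unchanged.

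\bigskip
\textbf{Open questions.} The exact representation relies on Gumbel tastes, and we have no analog for the general distributions of Galichon and Salani\'e (2022). We also do not know whether the logarithm in Theorem~\ref{thm:det} is needed.

\appendix

\section{Facts about Networks}

A \emph{difference set} is a subset of $\R^d$, possibly empty, defined by finitely many inequalities $w_y-w_z\ge c_{yz}$.

\begin{fact}\label{f:diff}
Difference sets are preserved by intersection, translation, multiplication by a nonzero scalar, and projection on a subset of the coordinates.
\end{fact}

For projections, eliminate one coordinate by comparing each of its lower bounds with each of its upper bounds. This yields inequalities of the same form.

Next take a finite directed multigraph with edge weights $\omega_e>0$ and a root $r$ that can be reached from every vertex. Consider the system $\theta_y\ge\omega_e\theta_z$, with one inequality for each edge $e$ from $y$ to $z$, in unknowns $\theta>0$. A \emph{tree} $\tau$ selects one edge out of each vertex other than $r$, without forming a cycle. Let $\theta^\tau$ be the vector with $\theta_r=1$ that makes the edges of $\tau$ tight. Thus $\theta^\tau_y$ is the product of the weights on the path from $y$ to $r$.

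\begin{fact}\label{f:tree}
If the vectors $\theta^\tau$ are distinct and the system has a solution, then exactly one $\theta^\tau$ is a solution.
\end{fact}

\begin{proof}
Every solution with $\theta_r=1$ dominates every $\theta^\tau$. This gives uniqueness, and shows that some such solution minimizes $\sum_y\theta_y$. At this solution every vertex has a path of tight edges to $r$, since otherwise we could scale down slightly all vertices that have none. The tight edges therefore contain a tree.
\end{proof}

We also use three classical results.

\begin{fact}[Cayley's formula]\label{f:cayley}
Give the vertices of a complete graph weights $z_v$ that sum to one. The sum of $\prod_{v\ne r}z_{\mathrm{parent}(v)}$ over all spanning trees rooted at $r$ equals $z_r$.
\end{fact}

\begin{fact}\label{f:flow}
A network flow polytope with integer supplies and integer bounds has integer vertices.
\end{fact}

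\begin{fact}\label{f:hyp}
Any $H$ hyperplanes cut $\R^d$ into at most $\sum_{i\le d}\binom Hi\le(H+1)^d$ open regions.
\end{fact}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:exact}}

Consider the $n$ men of one type, and a vector $k$ of nonnegative integers, indexed by $\Y$, with sum $n$. An \emph{allocation} gives each man $i$ a type $a(i)$, and gives type $y$ to exactly $k_y$ men. Define
\begin{align*}
A(k)&=\max_a\sum_i\varepsilon_{ia(i)},\\
K(k)&=\bigl\{w\in\R^\Y:\text{for some allocation, each }a(i)\text{ maximizes }w_y+\varepsilon_{iy}\bigr\}.
\end{align*}
Summing over $i$ shows that an allocation as in the second line attains $A(k)$. Almost surely only one allocation does so, and then $K(k)$ is a difference set. With $G_{y,0}=0$, the Poisson counterparts are
\begin{align*}
A^\circ(k)&=-\sum_y\sum_{l\le k_y}\log G_{y,l},\\
K^\circ(k)&=\bigl\{w\in\R^\Y:\text{for some }t>0,\ G_{y,k_y}\le te^{w_y}\le G_{y,k_y+1}\text{ for all }y\bigr\}.
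\end{align*}
By Fact~\ref{f:diff}, $K^\circ(k)$ is also a difference set. We index these objects by $x$ for the men of type $x$. We index by $y$ the same objects for the women of type $y$, built from $\eta$ and $G'$.

\begin{lemma}\label{lem:opt}
A table $\mu$ is optimal in the market if and only if some $U\in\R^{\X\times\Y}$ satisfies
\begin{equation}\label{system}
U_{x\cdot}/\sigma_1\in K_x(\mu_{x\cdot})\ \text{ for all }x,\qquad(\Phi-U)_{\cdot y}/\sigma_2\in K_y(\mu_{\cdot y})\ \text{ for all }y .
\end{equation}
In that case $\hat W=\sum\mu_{xy}\Phi_{xy}+\sigma_1\sum_xA_x(\mu_{x\cdot})+\sigma_2\sum_yA_y(\mu_{\cdot y})$. Both statements hold for the Poisson program with $K^\circ,A^\circ,W^\circ$. Moreover,
\begin{equation}\label{dual}
W^\circ=\min_{u,v}D(u,v),\qquad D(u,v)=\sum_xn_xu_x+\sum_ym_yv_y+\sum_{x,y}J_{xy}(\Phi_{xy}-u_x-v_y).
\end{equation}
\end{lemma}

\begin{proof}
By separability, the value of a matching depends only on the cell in which each person is placed. A placement comes from a matching exactly when each cell receives as many men as women. This is a flow problem from men to cells to women, so by Fact~\ref{f:flow} it can be solved as a linear program. Let $U_{xy}$ be the multiplier of the balance constraint of cell $(x,y)$. By duality, a feasible placement is optimal if and only if, for some $U$, each man maximizes $U_{xy}+\sigma_1\varepsilon_{iy}$ and each woman maximizes $\Phi_{xy}-U_{xy}+\sigma_2\eta_{jx}$. This is \eqref{system}, and the expression for $\hat W$ follows.

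Program \eqref{PP} is a flow problem with $N+1$ parallel arcs of capacity one in each cell. The arcs fill in order because $Z_{xy,l}$ increases with $l$, and the last one is never used. By complementary slackness, $\mu$ is optimal if and only if for some $u,v$
\[
Z_{xy,\mu_{xy}}\le\Phi_{xy}-u_x-v_y\le Z_{xy,\mu_{xy}+1}\quad\text{for all }x,y,
\]
where $Z_{xy,0}=-\infty$. Such $u,v$ give equality in the obvious bound $W^\circ\le D(u,v)$, which proves \eqref{dual}. The interval $[Z_k,Z_{k+1}]$ is the sum of the intervals $\sigma_1[\log G_k,\log G_{k+1}]$ and $\sigma_2[\log G'_k,\log G'_{k+1}]$. So the last display holds if and only if, for some $U$, $U_{xy}-u_x$ lies in the first interval and $\Phi_{xy}-U_{xy}-v_y$ lies in the second. The existence of such $u,v,U$ is \eqref{system} with $K^\circ$. The expression for $W^\circ$ is its definition.
\end{proof}

The next lemma is the main step.

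\begin{lemma}[Replacement]\label{lem:rep}
For every difference set $L\subset\R^\Y$ and every $s<1$,
\[
E\bigl[e^{sA(k)};K(k)\cap L\ne\emptyset\bigr]=R_n(s)\,E\bigl[e^{sA^\circ(k)};K^\circ(k)\cap L\ne\emptyset\bigr].
\]
\end{lemma}

\begin{proof}
We use the coordinates $\theta_y=e^{w_y}$, and we put $\kappa_y=(1-s)k_y$.

\emph{Step 1: removing the exponential weights.} The variables $\xi_{iy}=e^{-\varepsilon_{iy}-\gamma}$ are standard exponential. A fixed allocation $a$ gives every man a best choice at $\theta$ if and only if
\begin{equation}\label{real}
\theta_y\ge\rho_{yz}\theta_z\quad\text{whenever }k_y>0\text{ and }z\ne y,\qquad\text{where }\rho_{yz}=\max_{i:a(i)=y}\xi_{iy}/\xi_{iz}.
\end{equation}
If \eqref{real} has a solution, then $e^{sA(k)}=e^{-\gamma ns}\prod_i\xi_{ia(i)}^{-s}$. The weight $\prod_i\xi_{ia(i)}^{-s}$ has mean $\Gamma(1-s)^n$. After normalization it turns each $\xi_{ia(i)}$ into a gamma variable of shape $1-s$. Under the new law the rows $\rho_{y\cdot}$ are independent, and conditioning on the $\xi_{ia(i)}$ gives
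\begin{equation}\label{cdf}
\Pr(\rho_{yz}\le c_z\text{ for all }z\ne y)=\Bigl(1+\sum_{z\ne y}1/c_z\Bigr)^{-\kappa_y}.
\end{equation}
Let $h$ be the probability under this law that \eqref{real} has a solution in $L$. Distinct allocations give almost surely disjoint events, so
\begin{equation}\label{left}
E\bigl[e^{sA(k)};K(k)\cap L\ne\emptyset\bigr]=\frac{n!}{\prod_yk_y!}\,e^{-\gamma ns}\,\Gamma(1-s)^n\,h .
\end{equation}

On the Poisson side, the event involves only $S_y=G_{y,k_y}$ and $S'_y=G_{y,k_y+1}$. For $k_y\ge1$, integrate the weight $\prod_{l\le k_y}G_{y,l}^{-s}$ over the first $k_y-1$ arrivals. This leaves on $S_y$ the measure
\[
\frac{g^{\kappa_y-1}e^{-g}\,dg}{(1-s)^{k_y-1}(k_y-1)!},\qquad\text{of total mass}\quad\frac{\Gamma(\kappa_y+1)}{(1-s)^{k_y}k_y!}.
\]
Accordingly, let $S_y$ be gamma of shape $\kappa_y$ (zero if $\kappa_y=0$) and let $S'_y-S_y$ be standard exponential, all independent. Let $h^\circ$ be the probability that some $\theta\in L$ and $t>0$ satisfy
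\begin{equation}\label{pois}
S_y\le t\theta_y\le S'_y\quad\text{for all }y .
\end{equation}
Then
\begin{equation}\label{right}
E\bigl[e^{sA^\circ(k)};K^\circ(k)\cap L\ne\emptyset\bigr]=(1-s)^{-n}\prod_y\frac{\Gamma(\kappa_y+1)}{k_y!}\;h^\circ .
\end{equation}
By \eqref{left}, \eqref{right} and $(1-s)\Gamma(1-s)=\Gamma(2-s)$, it remains to prove that
\begin{equation}\label{goal}
h^\circ=M\,h,\qquad\text{where }M=\frac{\Gamma(1+\sum_y\kappa_y)}{\prod_y\Gamma(1+\kappa_y)} .
\end{equation}

\emph{Step 2: reduction to generic $L$.} We may assume that $L$ is nonempty, and write it as $\{\theta:\theta_y\ge\ell_{yz}\theta_z\text{ for }y\ne z\}$ with $\ell_{yz}\ge0$. Replacing $\ell_{yz}$ by $\max(\ell_{yz},\epsilon)$ gives sets that increase to $L$ as $\epsilon\downarrow0$. Both $h$ and $h^\circ$ converge, so we may take all $\ell_{yz}>0$.

Now approach $\ell$ by an increasing sequence of positive arrays whose logarithms are linearly independent over the rationals. The corresponding sets decrease to $L$ and are compact once one coordinate is normalized to one. The sets of $\theta$ allowed by \eqref{real} and by \eqref{pois} are closed and invariant under scaling, so $h$ and $h^\circ$ converge again. We may thus assume that the $\log\ell_{yz}$ are linearly independent over the rationals.

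Fix a root $r\in\Y$, and regard each constraint of $L$ as an edge from $y$ to $z$ of weight $\ell_{yz}$. A \emph{forest} $\varphi$ consists of a set $Q\subset\{y\ne r:\kappa_y>0\}$ and of one $L$-edge out of each vertex not in $Q\cup\{r\}$, with no cycle. It has one component $C_y$ for each $y\in Q\cup\{r\}$. For $w\in\R^Q$, let $\theta(w)$ be the vector that makes the edges of $\varphi$ tight and has $\theta_r=1$ and $\theta_y=e^{w_y}$ on $Q$. Write $\varpi_y=\theta_y/\sum_z\theta_z$ for the associated logit probabilities, and define
\[
\mathcal I(\varphi)=\int_{\R^Q}\one\{\theta(w)\in L\}\ \Bigl(\sum_{z\in C_r}\varpi_z\Bigr)\prod_{y\in Q}\kappa_y\prod_{y\in\Y}\varpi_y^{\kappa_y}\ dw .
\]
If $Q$ is empty, the integral is just the value of the integrand. We show that $h=\sum_\varphi\mathcal I(\varphi)$ and $h^\circ=M\sum_\varphi\mathcal I(\varphi)$.

In both cases we add random edges, whose weights have a joint density, to the $L$-edges. Two distinct simple paths to $r$ then almost surely have different products of weights. Hence Fact~\ref{f:tree} applies, and the probability of solvability is $\sum_\tau\Pr(\theta^\tau\text{ is a solution})$.

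\emph{Step 3: computing $h$.} Add the edges \eqref{real}. A tree consists of a forest $\varphi$ and, for each $y\in Q$, a random edge from $y$ to some $d(y)$. These edges must link the components into a tree rooted at $C_r$. Then $\theta^\tau=\theta(w)$, where $w$ is an affine function of $(\log\rho_{yd(y)})_{y\in Q}$. If $Q$ is ordered by distance from the root, this function is triangular with unit diagonal. We can therefore integrate over $w$.

By \eqref{cdf}, a row $y\notin Q$ satisfies its constraints at $\theta(w)$ with probability $\varpi_y^{\kappa_y}$. A row $y\in Q$ has one tight constraint. It contributes the derivative of \eqref{cdf} in $\log c_{d(y)}$ at $c_z=\theta_y/\theta_z$, which is $\kappa_y\varpi_{d(y)}\varpi_y^{\kappa_y}$. So
\[
\Pr(\theta^\tau\text{ is a solution})=\int_{\R^Q}\one\{\theta(w)\in L\}\prod_{y\in Q}\kappa_y\varpi_{d(y)}\prod_{y\in\Y}\varpi_y^{\kappa_y}\,dw .
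\]
Apply Fact~\ref{f:cayley} to the components, each weighted by its total $\varpi$-mass. The sum of $\prod_{y\in Q}\varpi_{d(y)}$ over the admissible maps $d$ is $\sum_{z\in C_r}\varpi_z$. Hence $h=\sum_\varphi\mathcal I(\varphi)$.

\emph{Step 4: computing $h^\circ$.} Add a vertex $*$ with $\theta_*=1/t$. Then \eqref{pois} consists of an edge from $y$ to $*$ of weight $S_y$ whenever $\kappa_y>0$, and an edge from $*$ to each $z$ of weight $1/S'_z$. A tree consists of a forest $\varphi$, the edges from $Q$ to $*$, and one edge from $*$ to some $z\in C_r$. It gives $t=S'_z/\theta_z$ and $e^{w_y}=S_y/t$ for $y\in Q$. Since $z\in C_r$, the value of $\theta_z$ is fixed by $\varphi$. The map from $(\log S'_z,(\log S_y)_{y\in Q})$ to $(\log t,w)$ thus has unit Jacobian.

Let $\po(\kappa;g)=g^\kappa e^{-g}/\Gamma(\kappa+1)$. There are three kinds of vertices.
\begin{itemize}
\item A vertex $y\notin Q\cup\{z\}$ satisfies \eqref{pois} with probability $\po(\kappa_y;t\theta_y)$.
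\item For $y\in Q$, the density of $\log S_y$ at $\log(t\theta_y)$ is $\kappa_y\po(\kappa_y;t\theta_y)$, and the upper bound in \eqref{pois} holds automatically.
\item The density of $\log S'_z$ at $\log(t\theta_z)$ is $t\theta_z\po(\kappa_z;t\theta_z)$, and the lower bound holds automatically.
\end{itemize}
Finally,
\[
\int_0^\infty t\theta_z\prod_y\po(\kappa_y;t\theta_y)\,\frac{dt}t=M\,\varpi_z\prod_y\varpi_y^{\kappa_y}.
\]
Integrating over $w$ and summing over $z\in C_r$ and $\varphi$ gives $h^\circ=M\sum_\varphi\mathcal I(\varphi)$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Fix $\mu$. By Lemma~\ref{lem:opt},
\[
E\bigl[e^{s\hat W};\hat\mu=\mu\bigr]=e^{s\sum\mu_{xy}\Phi_{xy}}\,E\Bigl[\prod_xe^{s\sigma_1A_x}\prod_ye^{s\sigma_2A_y};\ \eqref{system}\text{ is solvable}\Bigr].
\]
The $T_1+T_2$ pairs $(A,K)$ are independent. We replace them one at a time by independent pairs $(A^\circ,K^\circ)$.

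To replace the pair of type $x$, condition on all the other pairs, whether already replaced or not. Their constraints confine $U$ to a difference set. By Fact~\ref{f:diff}, the values of $U_{x\cdot}/\sigma_1$ that they allow form a difference set $L$. The whole system is solvable if and only if $K_x$ meets $L$. By Lemma~\ref{lem:rep}, the expectation before the replacement is $R_{n_x}(\sigma_1s)$ times the expectation after it. The same argument applies to each type $y$, with $(\Phi-U)_{\cdot y}/\sigma_2$. Once all pairs are replaced, the Poisson half of Lemma~\ref{lem:opt} gives (iii).

Setting $s=0$ gives (i). For (ii), sum (iii) over $\mu$ and differentiate at $s=0$. The transforms are finite near zero by Step~1, and
\[
R_n'(0)=-\gamma n-n\psi(2)+n\psi(n+1)=b(n).\qedhere
\]
\end{proof}

\subsection{Estimates for one cell}

From now on we rescale $(\Phi,\sigma_1,\sigma_2)$ so that $\sigma=1$, and we write $\alpha=\sigma_1$, $\beta=\sigma_2$ and $\rho=e^t$.

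Two comparisons will be used repeatedly. Let $P_g$ and $P'_g$ count the arrivals of the two processes up to time $g$. Since $Z_l$ lies between $\log G_l$ and $\log G'_l$,
\begin{equation}\label{sand}
\min(P_\rho,P'_\rho)\le\nu(t)\le\max(P_\rho,P'_\rho).
\end{equation}
Hence $f(t)\le2\rho$ and $|f(t)-\rho|\le2\sqrt\rho$. Next, the times $G_{l+1}-G_1$ and $G'_{l+1}-G'_1$ define a copy $\tilde Z$ of $Z$ that is independent of $Z_1$, and $Z_{l+1}\ge\tilde Z_l$. Therefore
\begin{equation}\label{renew}
\nu(t)\le\one\{Z_1\le t\}\bigl(1+\tilde\nu(t)\bigr),\qquad J(t)\le\one\{Z_1\le t\}\bigl(t-Z_1+\tilde J(t)\bigr).
\end{equation}
Writing $f_1(t)=\Pr(Z_1\le t)$, we get
\begin{equation}\label{first}
f_1\le f\le f_1(1+f),\qquad\text{and so }f(t)\le3f_1(t)\text{ for }t\le0 .
\end{equation}
The function $f_1$ is log-concave, because $Z_1$ is a sum of two independent variables with log-concave densities.

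\begin{lemma}\label{lem:cell}
There are absolute constants $c_0\in(0,1]$ and $C_0\ge1$ such that for all $t$:

(a) $c_0f(t)\le f'(t)\le2f(t)$;

(b) $\log Ee^{\zeta(\nu(t)-f(t))}\le C_0\zeta^2f(t)$ for $|\zeta|\le1$, and hence $\operatorname{Var}\nu(t)\le2C_0f(t)$;

(c) $\log Ee^{\zeta J(t)}\le C_0\zeta f(t)$ for $0\le\zeta\le c_0/2$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ are positive absolute constants that may change from line to line.

(a) The derivative $f'$ is the sum of the densities $\phi_l$ of the $Z_l$. Assume by symmetry that $\alpha\ge1/2$, and let $Y=\alpha\log G_{l+1}+\beta\log G'_l$. The ratio $G_l/G_{l+1}$ is Beta$(l,1)$ and independent of $G_{l+1}$. So $Y-Z_l$ is exponential with rate $l/\alpha$ and independent of $Y$. As $Y<Z_{l+1}$,
\[
\phi_l(t)=(l/\alpha)\Pr(Z_l\le t<Y)\le2l\Pr(\nu(t)=l).
\]
Summing over $l$ gives the upper bound.

For the lower bound, a change of variables gives
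\[
\phi_l(t)=l^2\int_\R\po(l;\rho e^{\beta w})\,\po(l;\rho e^{-\alpha w})\,dw .
\]
Let $t\ge0$, $\rho\le l\le\rho+2\sqrt\rho$ and $|w|\le\rho^{-1/2}$. Each factor of the integrand has the form $\po(l;le^z)=\po(l;l)e^{-l(e^z-1-z)}$ with $|z|\le3\rho^{-1/2}$. By Stirling's formula it is at least $c\rho^{-1/2}$. Thus $\phi_l(t)\ge c\sqrt\rho$ for at least $\sqrt\rho$ values of $l$, and $f'(t)\ge c\rho\ge cf(t)/2$. In particular $\phi_1(0)\ge c$, and $\rho\le Cf(t)$ for $t\geq0$. For $t\le0$, log-concavity gives $\phi_1(t)/f_1(t)\ge\phi_1(0)/f_1(0)\ge c$, and \eqref{first} concludes.

(b) Let $\nu'$ be an independent copy of $\nu=\nu(t)$, and let $z$ be a constant. By Jensen's inequality, symmetry and the convexity of $\cosh$,
\[
Ee^{\zeta(\nu-f(t))}\le E\cosh\bigl(\zeta(\nu-\nu')\bigr)\le E\cosh\bigl(2\zeta(\nu-z)\bigr).
\]
For $t\ge0$ take $z=\rho$. By \eqref{sand} the right side is at most $\bigl(E\cosh(2\zeta(P_\rho-\rho))\bigr)^2\le e^{C\zeta^2\rho}$. For $t\le0$ take $z=0$. By \eqref{renew} and \eqref{sand} it is at most
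\[
1+\zeta^2E[\cosh(2\nu)-1]\le1+\zeta^2f_1(t)\,Ee^{2+2\tilde\nu(0)}\le1+C\zeta^2f(t).
\]

(c) By Jensen's inequality it suffices to treat $\zeta=c_0/2$. Convexity gives $J(t)\le\alpha\sum_l(t-\log G_l)_++\beta\sum_l(t-\log G'_l)_+$. By convexity again and the exponential formula for Poisson processes,
\[
Ee^{\zeta J(t)}\le\exp\int_0^\rho\bigl((\rho/g)^\zeta-1\bigr)dg=e^{\rho\zeta/(1-\zeta)}\le e^\rho .
\]
This settles $t\ge0$. For $t\le0$, part (a) gives $f_1(t-z)\le f(t)e^{-c_0z}$ for $z\geq0$. Hence $E[e^{\zeta(t-Z_1)};Z_1\le t]\le2f(t)$, and \eqref{renew} yields $Ee^{\zeta J(t)}\le1+2ef(t)$.
\end{proof}

The next inequality is a ``central condition'' in the sense of van Erven et al.\ (2015). Combining such a condition with a union bound, as we do below, is a standard method in statistical learning.

\begin{lemma}\label{lem:central}
Let $X(\delta)=J(t+\delta)-J(t)-f(t)\delta$. There is an absolute constant $\zeta>0$ such that $Ee^{-\zeta X(\delta)}\le1$ for all $t$ and $\delta$.
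\end{lemma}

\begin{proof}
Choose $\delta_0\ge C_0$ such that $e^{c_0(\delta-1)}\ge2\delta$ for all $\delta\ge\delta_0$. Let $\zeta\le\min(c_0/2,1/(2\delta_0))$.

If $\delta\le-\delta_0$, then $-X(\delta)\le J(t)-C_0f(t)$, and Lemma~\ref{lem:cell}(c) applies.

If $\delta\ge\delta_0$, then $-X(\delta)\le f(t)\delta-\nu(t+\delta-1)$. By parts (b) and (a),
\[
\log Ee^{-\zeta\nu(t+\delta-1)}\le-\zeta f(t+\delta-1)/2\le-\zeta f(t)\delta .
\]

If $|\delta|\le\delta_0$, part (a) gives $EX(\delta)\ge\frac12c_0e^{-2\delta_0}f(t)\delta^2$. Moreover $X(\delta)-EX(\delta)$ is the average of $\delta\,(\nu(t+z)-f(t+z))$ over $z$ between $0$ and $\delta$. By Jensen's inequality and part (b),
\[
\log Ee^{-\zeta X(\delta)}\le\bigl(-\tfrac12\zeta c_0e^{-2\delta_0}+C_0\zeta^2e^{2\delta_0}\bigr)f(t)\delta^2 .
\]
This is nonpositive when $\zeta$ is a small enough absolute constant.
\end{proof}

\begin{lemma}\label{lem:tails}
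Fix $\alpha$ and $\beta$.

(a) The ratio $f(t+s)/f(t)$ tends to $e^s$ as $t\to\infty$, and to $e^{s/\max(\alpha,\beta)}$ as $t\to-\infty$, locally uniformly in $s$.

(b) There are $\epsilon>0$ and $C$ such that $F(t)\le Ce^{(1+\epsilon)t}$ for $t\le0$.

(c) The difference $e^t-F(t)$ is positive, and it tends to $\alpha\beta$ as $t\to\infty$.
\end{lemma}

\begin{proof}
(a) The first limit follows from $|f(t)-\rho|\le2\sqrt\rho$. As $t\to-\infty$, $f/f_1\to1$ by \eqref{first}, and $(\log f_1)'$ increases to a limit by log-concavity. This limit is the supremum of the $z$ for which $Ee^{-zZ_1}=EG_1^{-\alpha z}\,EG_1^{-\beta z}$ is finite, namely $1/\max(\alpha,\beta)$.

(b) For $t\le0$ we have $F\le f/c_0\le3f_1/c_0$. Apply Markov's inequality to $e^{-(1+\epsilon)Z_1}$, with $(1+\epsilon)\max(\alpha,\beta)<1$.

(c) Since $\sum_lE(t-\log G_l)_+=\rho$, we have $e^t-F(t)=\sum_ld_l$, where
\[
d_l=E\bigl[\alpha(t-\log G_l)_++\beta(t-\log G'_l)_+-(t-Z_l)_+\bigr].
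\]
The bracket is nonnegative, and it is positive when $G_l<\rho<G'_l$. So $d_l>0$. Linear functions cancel in the bracket, so $z_+$ may be replaced there by $(-z)_+$ or by $|z|/2$. In particular $d_l$ is at most $E(t-\log G_l)_+$, and also at most $E(\log G_l-t)_+$.

Fix $H\ge1$, and let $l_+=\lceil\rho+H\sqrt\rho\rceil$ and $l_-=\lfloor\rho-H\sqrt\rho\rfloor$. As $E(P_g-g)^4=3g^2+g$, for large $\rho$ we have
\begin{align*}
\sum_{l>l_+}d_l&\le\int_0^\rho E(P_g-l_+)_+\frac{dg}g\le\int_0^\rho\frac{3g+1}{(l_+-g)^3}\,dg=O(1/H),\\
\sum_{l\le l_-}d_l&\le\int_\rho^\infty E(l_--P_g)_+\frac{dg}g\le\int_\rho^\infty\frac{3g+1}{(g-l_-)^3}\,dg=O(1/H).
\end{align*}
Suppose that $(l-\rho)/\sqrt\rho\to z$. Then $\sqrt\rho\,(\log G_l-t)$ converges in law to $z+\xi$, with $\xi$ standard normal, and its second moment stays bounded. Hence, uniformly over bounded $z$,
\[
\sqrt\rho\,d_l\to\tfrac12\Bigl(E|z+\xi|-E\bigl|z+\sqrt{\alpha^2+\beta^2}\,\xi\bigr|\Bigr).
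\]
The middle terms thus form a Riemann sum. Let $\rho\to\infty$ and then $H\to\infty$. Since $\int_\R(E|z+a\xi|-|z|)\,dz=a^2$, the limit is $(1-\alpha^2-\beta^2)/2=\alpha\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

\begin{proof}
(i) Index cells by $e$. Fenchel's inequality gives
\begin{equation}\label{fenchel}
\bar W\le ED(u,v)\quad\text{for all }u,v,
\end{equation}
with equality at $(\bar u,\bar v)$ by \eqref{mubar}. So $\Omega=D(\bar u,\bar v)-W^\circ$ is nonnegative and has mean $\bar W-EW^\circ$. Let $X_e$ be the function of Lemma~\ref{lem:central} for cell $e$ at $t=\bar t_e$. Since $\bar\mu$ has margins $n$ and $m$, \eqref{dual} gives
\[
\Omega=\sup\Bigl\{-\sum_eX_e(\delta_e):\ \delta_{xy}=u_x+v_y,\ (u,v)\in\R^{T_1+T_2}\Bigr\}.
\]

We now discretize. Let $L=\lceil(2/c_0)\log(2N)\rceil$. Obtain $\tilde\delta_e$ by rounding $\delta_e$ down to a multiple of $1/N$ and then truncating to $[-L,L]$. The right derivative of $X_e$ at $z$ is $\nu_e(\bar t_e+z)-\bar\mu_e$. Hence $X_e(\delta_e)\ge X_e(\tilde\delta_e)-Y_e$, where
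\[
Y_e=\frac{\bar\mu_e}N+J_e(\bar t_e-L)+\int_L^\infty\bigl(\bar\mu_e-\nu_e(\bar t_e+z)\bigr)_+dz .
\]
The three terms cover the cases $|\delta_e|\le L$, $\delta_e<-L$ and $\delta_e>L$.

By Lemma~\ref{lem:cell}(a), the second term has mean at most $\bar\mu_ee^{-c_0L}/c_0$. For $z\ge L$ we have $f(\bar t_e+z)\ge e^{c_0z}\bar\mu_e\ge2\bar\mu_e$. By Chebyshev's inequality the integrand of the third term has mean at most
\[
\bar\mu_e\,\frac{8C_0}{f(\bar t_e+z)}\le8C_0e^{-c_0z}.
\]
There are at most $N^2$ cells, $\sum_e\bar\mu_e=N$, and $e^{-c_0L}\le(2N)^{-2}$. So $E\sum_eY_e$ is bounded by an absolute constant.

The vector $\tilde\delta$ is determined by which of the inequalities $u_x+v_y\ge j/N$, with $j$ an integer and $|j|\le LN$, are true. There are $H=T_1T_2(2LN+1)$ of them. Raising every $u_x$ slightly preserves this pattern and breaks all ties. By Fact~\ref{f:hyp}, $\tilde\delta$ therefore ranges over a deterministic set of at most $(H+1)^{T_1+T_2}$ vectors. Cells are independent, so Lemma~\ref{lem:central} and Jensen's inequality give
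\[
E\max_{\tilde\delta}\Bigl(-\sum_eX_e(\tilde\delta_e)\Bigr)\le\frac1\zeta\log\sum_{\tilde\delta}\prod_eEe^{-\zeta X_e(\tilde\delta_e)}\le\frac{T_1+T_2}\zeta\log(H+1).
\]
Hence $E\Omega\le C(T_1+T_2)\log(2N)$.

(ii) By Theorem~\ref{thm:exact} we may work with $\mu^\circ$ in place of $\hat\mu$, and take $\nu_e=\nu_e(\bar t_e)$. Since $\mu^\circ$ has margins $n$ and $m$,
\[
\Omega=\sum_e\Bigl(J_e(\bar t_e)-\sum_{l\le\mu^\circ_e}(\bar t_e-Z_{e,l})\Bigr)=\sum_e\ \sum_{\min(\mu^\circ_e,\nu_e)<l\le\max(\mu^\circ_e,\nu_e)}|\bar t_e-Z_{e,l}| .
\]
The double sum has $\sum_e|\mu^\circ_e-\nu_e|$ terms, and at most $\Omega/z$ of them exceed $z$. For $0<z\le1$, Lemma~\ref{lem:cell}(a) then gives
\[
E\sum_e|\mu^\circ_e-\nu_e|\le\frac{E\Omega}z+\sum_e\bigl(f(\bar t_e+z)-f(\bar t_e-z)\bigr)\le\frac{E\Omega}z+CzN .
\]
Take $z^2=(T_1+T_2)\log(2N)/N$. If this exceeds one, use the trivial bound $2N$ instead.
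\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}

\begin{proof}
Let
\[
V=\sum_e\mu^*_e(\Phi_e-\log\mu^*_e+1)=\sum_xn_xu^*_x+\sum_ym_yv^*_y+N .
\]
We use the standard bounds $\log n\le\psi(n+1)\le\log n+1/(2n)$ and $\psi(n+1)\le\log(n+1)$. With \eqref{GS} and \eqref{EW} they give
\begin{equation}\label{lossid}
N\Delta=V-EW^\circ-\vartheta,\qquad0\le\vartheta\le(T_1+T_2)/2 .
\end{equation}

(i) Let $U_{xy}=u^*_x+\alpha\log\mu^*_{xy}$, so that $\Phi_{xy}-U_{xy}=v^*_y+\beta\log\mu^*_{xy}$. Then
\[
\hat W\le\sum_i\max_y(U_{x_iy}+\alpha\varepsilon_{iy})+\sum_j\max_x(\Phi_{xy_j}-U_{xy_j}+\beta\eta_{jx}).
\]
By the logit formula, the terms have means $u^*_x+\alpha\log n_x$ and $v^*_y+\beta\log m_y$. These add up to $N\W$, so $\Delta\ge0$.

By Fact~\ref{f:flow}, $\mu^*$ is the mean of a random integer table $\mu$ with $\lfloor\mu^*_e\rfloor\le\mu_e\le\lceil\mu^*_e\rceil$. Draw it independently of the Poisson processes and use it in \eqref{PP}. Since $b(\mu_e)\le\mu_e(\log(\mu^*_e+2)-1)$,
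\[
EW^\circ\ge\sum_e\mu^*_e\bigl(\Phi_e-\log(\mu^*_e+2)+1\bigr).
\]
By \eqref{lossid} and the concavity of $z\log(1+2/z)$,
\[
N\Delta\le\sum_e\mu^*_e\log(1+2/\mu^*_e)\le N\log(1+2/\lambda).
\]

(ii) Constants may now depend on $\alpha$ and $B$. For any real $s$, \eqref{fenchel} at $(u^*-s,v^*)$ gives
\begin{equation}\label{lower}
V-EW^\circ\ge V-\bar W\ge\sum_e\bigl((1+s)\mu^*_e-F(s+\log\mu^*_e)\bigr).
\end{equation}
If $B\lambda<1$, take $s=\frac\epsilon{1+\epsilon}\log\frac1{B\lambda}$, with $\epsilon$ as in Lemma~\ref{lem:tails}(b). Then $s+\log\mu^*_e\le0$ and $F(s+\log\mu^*_e)\le C\mu^*_e$. The right side of \eqref{lower} is at least $N(s-C)$. This exceeds $cN\log(1+1/\lambda)$ when $\lambda$ is below some $\lambda_0>0$.

For $\lambda\ge\lambda_0$ take $s=0$. By Lemma~\ref{lem:tails}(b,c) and continuity, $z-F(\log z)\ge c\min(z,1)$ for all $z>0$. Since $\mu_e^*\le B\lambda$, the right side is at least $cN\min(1,1/(B\lambda))$. This is again at least a constant times $N\log(1+1/\lambda)$.

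It remains to absorb $\vartheta$. The quantity $N\log(1+T_1T_2/N)$ increases with $N$, and $N\ge\max(T_1,T_2)$. It is thus at least $\max(T_1,T_2)\log(1+T_0)\ge\vartheta\log(1+T_0)$. The claim follows from \eqref{lossid} when $T_0$ is large enough.

(iii) By \eqref{lossid} and Theorem~\ref{thm:det}, $N\Delta=V-\bar W+o(T_1T_2)$. Inequality \eqref{lower} with $s=0$ and Lemma~\ref{lem:tails}(c) give $V-\bar W\ge(\alpha\beta+o(1))T_1T_2$. Conversely, as $z\to\infty$ we have $t=f^{-1}(z)\to\infty$, and
\[
F^*(z)=zt-e^t+\alpha\beta+o(1)\le z\log z-z+\alpha\beta+o(1).
\]
Using $\mu^*$ in \eqref{DP} then gives $V-\bar W\le(\alpha\beta+o(1))T_1T_2$. Undoing the rescaling turns $\alpha\beta$ into $\sigma_1\sigma_2/\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sort}}

\begin{proof}
Program \eqref{DP} is invariant under permutations of types within classes, and its solution is unique. So $\bar t$ is constant on blocks. Write $\bar t_{xy}=f^{-1}(\lambda)+s_{ab}$, where $s_{ab}$ has the form $\Phi_{ab}-u_a-v_b$, and let $g_N(s)=f(f^{-1}(\lambda)+s)/\lambda$. The margin constraints read
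\begin{equation}\label{margins}
\sum_bq_b\,g_N(s_{ab})=1\ \text{ for all }a,\qquad\sum_ap_a\,g_N(s_{ab})=1\ \text{ for all }b .
\end{equation}
By Theorem~\ref{thm:det}(ii) and the variance bound of Lemma~\ref{lem:cell}(b), the share of couples in block $(a,b)$ is $p_aq_b\,g_N(s_{ab})+o_P(1)$.

The $s_{ab}$ are bounded. Indeed, by \eqref{margins} the difference $s_{ab}-s_{ab'}$ cannot have the same strict sign for all $a$. It varies with $a$ by at most $4\max|\Phi|$, so it is at most $4\max|\Phi|$ in absolute value. Since $g_N(0)=1$, each row of $s$ has a nonnegative entry and a nonpositive entry. Hence $|s_{ab}|\le4\max|\Phi|$.

By Lemma~\ref{lem:tails}(a), or by continuity when $0<\lambda_\infty<\infty$, $g_N$ converges locally uniformly to a translate of $g$. The translation can be absorbed in $u$. Every limit point of $(p_aq_b\,g_N(s_{ab}))$ therefore has the stated form and has margins $p$ and $q$.

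Finally, suppose that $p_aq_b\,g(s_{ab})$ and $p_aq_b\,g(s'_{ab})$ are two such matrices. They have the same margins, and $s-s'$ is a function of $a$ plus a function of $b$. So
\[
\sum_{a,b}p_aq_b\bigl(g(s_{ab})-g(s'_{ab})\bigr)(s_{ab}-s'_{ab})=0 .
\]
As $g$ is strictly increasing, $s=s'$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Chiappori, P.-A., Nguyen, D. L., \& Salani\'e, B. (2026). The econometrics of matching with transferable utility: A progress report. arXiv:2604.16127.

Chiappori, P.-A., Salani\'e, B., \& Weiss, Y. (2017). Partner choice, investment in children, and the marital college premium. \emph{American Economic Review}, 107, 2109--2167.

Choo, E., \& Siow, A. (2006). Who marries whom and why. \emph{Journal of Political Economy}, 114, 175--201.

Dagsvik, J. K. (1994). Discrete and continuous choice, max-stable processes, and independence from irrelevant attributes. \emph{Econometrica}, 62, 1179--1205.

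Dempster, A. P. (1972). A class of random convex polytopes. \emph{Annals of Mathematical Statistics}, 43, 260--272.

Dempster, A. P. (2008). The Dempster--Shafer calculus for statisticians. \emph{International Journal of Approximate Reasoning}, 48, 365--377.

Dupuy, A., \& Galichon, A. (2014). Personality traits and the marriage market. \emph{Journal of Political Economy}, 122, 1271--1319.

Galichon, A., \& Salani\'e, B. (2009). Matching with trade-offs: Revealed preferences over competing characteristics. Working paper, posted on arXiv in February 2021.

Galichon, A., \& Salani\'e, B. (2022). Cupid's invisible hand: Social surplus and identification in matching models. \emph{Review of Economic Studies}, 89, 2600--2629.

Jacob, P. E., Gong, R., Edlefsen, P. T., \& Dempster, A. P. (2021). A Gibbs sampler for a class of random convex polytopes. \emph{Journal of the American Statistical Association}, 116, 1181--1192.

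Kanoria, Y., Saban, D., \& Sethuraman, J. (2018). Convergence of the core in assignment markets. \emph{Operations Research}, 66, 620--636.

Linusson, S., \& W\"astlund, J. (2004). A proof of Parisi's conjecture on the random assignment problem. \emph{Probability Theory and Related Fields}, 128, 419--440.

Menzel, K. (2015). Large matching markets as two-sided demand systems. \emph{Econometrica}, 83, 897--941.

Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.

van Erven, T., Gr\"unwald, P. D., Mehta, N. A., Reid, M. D., \& Williamson, R. C. (2015). Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16, 1793--1861.

\endgroup
\end{document}
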